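# Vulnerability of Pendulum-Like Control Systems to Blind False Data Injection Attacks: An Arithmetic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a nonlinear control system can be stealthily destabilized by a *blind* attacker, who adds a precomputed sequence to the sensor data and never observes the system. We consider strongly observable plants with linear sensors and Gaussian noise, whose dynamics are linear plus a trigonometric polynomial. The controller may be any one that keeps the state bounded in probability. For deterministic blind attacks, we give a necessary and sufficient condition for unbounded impact without certain detection. The condition is arithmetic. For instance, the plant $x_{t+1}=\beta x_t+\kappa\sin(2\pi x_t)+u_t+w_t$, with $\beta>1$ and $\kappa\ne0$, is vulnerable exactly when $\beta$ is a Pisot number. Whenever the condition holds, a random start time brings every detector arbitrarily close to random guessing. For scalar plants with a periodic nonlinearity, randomization also enlarges the vulnerable class: it succeeds at every quartic Salem number, where all deterministic blind attacks fail. On the other hand, for $\beta$ outside a set of Hausdorff dimension zero, one detector exposes every blind attack whose magnitude tends to infinity.

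## I. Introduction

Corrupting a sensor and reading it are different capabilities. A spoofing device may be able to add a signal to a measurement that it cannot see. It is therefore useful to know which systems can be harmed by such a write-only attacker.

For linear time-invariant (LTI) plants, vulnerability to stealthy attacks is governed by unstable modes [2], [3]. Detector-independent stealthiness was studied in [4] through the growth rate of the Kullback–Leibler (KL) divergence. Khazraei and Pajic [1] use a stronger notion: no detector may beat a random guess by more than $\epsilon$ at any time. They show that an incrementally unstable plant in an incrementally exponentially stable loop is vulnerable in this sense. Their attack uses the exact state, and their KL bound for an attacker with a state estimate grows linearly in time. For LTI plants, they observe that the attack needs no run-time information. This raises the question: *which nonlinear plants can be attacked with no run-time information?*

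The closest results rely on structure or symmetry. Attacks on both inputs and outputs are constructed for a class of nonlinear plants in [5], and from symmetries of manipulators in [6]. Alisic and Amin [7] show that sensor attacks on Lie groups transfer between operating conditions when they commute with the flow, with stealth measured by an observer residual. These works suggest that a blind attack requires an exact symmetry of the plant. We show that it does not. A symmetry that holds up to square-summable errors suffices, and the existence of one is a question of number theory.

### A. Paper Contribution and Organization

We study strongly observable plants with linear sensors and trigonometric nonlinearities, such as pendula and swing equations. To our knowledge, no necessary and sufficient condition for detector-independent blind attacks on such plants was known.

First, we bound the stealthiness of every deterministic blind attack from both sides by one cost that does not involve the controller (Theorem 1).

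Second, for loops that are bounded in probability, we classify the plants that are vulnerable to these attacks (Theorem 2). There are exactly three mechanisms: an unstable or marginal mode that the nonlinearity does not see, a Pisot-type family of modes, and an aliased Jordan chain.

Third, we consider randomized blind attacks. A random start time makes all three mechanisms arbitrarily stealthy (Theorem 3). For scalar periodic plants, randomization also succeeds at quartic Salem numbers, at every noise level (Theorem 4). It cannot hide a divergent attack outside a zero-dimensional set of slopes (Theorem 5). We do not obtain a complete classification in the randomized case.

Several ingredients are classical.

- Square-summability criteria for singularity of measures go back to Kakutani and Shepp [8], and our detector adapts the corrected-score idea of [9].
- Pisot proved that, for $\beta>1$, the sum $\sum_t\operatorname{dist}(\lambda\beta^t,\mathbb Z)^2$ is finite for some $\lambda\neq0$ exactly when $\beta$ is a Pisot number [10]. Extensions to several bases are due to Környei and Mauduit [11]. Lemma 2 uses Pisot's determinant argument.
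- Random times are hidden by the second-moment method [12], and Lemma 6 is a version of the Erdős–Kahane argument [13].

Quartic Salem numbers were also recently shown to be exceptional for Bernoulli convolutions [14], [15]. The translated packets in [15] are related to the cancellation that we use in Theorem 4.

Section II collects preliminaries, and Sections III and IV state the problem. Sections V and VI treat deterministic and randomized attacks. Section VII gives case studies, and Section VIII concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $\ell^2$ norm of a sequence, and $*$ for convolution. Sequences are identified with power series in $z$ and extended by zero to negative times. $\mathrm{TV}(X,Y)$ is the total variation distance between the laws of $X$ and $Y$. We set $\chi_\omega(x)=e^{2\pi i\omega^Tx}$. The positive constants $c,K$ may change from line to line.

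## II. Preliminaries

**Definition 1.** A real algebraic integer $\beta>1$ is a *Pisot number* if all its other conjugates have modulus less than one. It is a *quartic Salem number* if it has degree four and its conjugates are $\beta,\beta^{-1},\zeta,\bar\zeta$ with $|\zeta|=1$.

**Lemma 1** (classical; see [10]).

(a) (Kronecker) A series $\sum k_tz^t$ is rational if $\det(k_{i+j})_{0\le i,j\le N}=0$ for all large $N$.

(b) (Fatou) A rational series with integer coefficients equals $P/Q$ with $P,Q\in\mathbb Z[z]$ and $Q(0)=1$.

(c) (Kronecker) A nonzero algebraic integer with all conjugates in the closed unit disc is a root of unity.

**Lemma 2.** Let $k_t\in\mathbb Z^d$, and suppose that $p*k\in\ell^2$ for a real polynomial $p$ with $p(0)=1$. Then, for all large $t$,
$$k_t=\sum_{\beta\in\mathcal R}P_\beta(t)\beta^t. \tag{1}$$
Here $\mathcal R$ is a finite set of nonzero algebraic integers, closed under conjugation. Each $P_\beta$ is a nonzero polynomial with coefficients in $\mathbb Q(\beta)^d$, and $P_{\sigma\beta}=\sigma P_\beta$ for every embedding $\sigma:\mathbb Q(\beta)\to\mathbb C$.

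*Proof.* Consider the Hankel matrix of one coordinate of $k$. For $i\ge\deg p$, replace row $i$ by $\sum_lp_l\,\mathrm{row}_{i-l}$, and then do the same to the columns. The determinant is unchanged. Outside a fixed corner, entry $(i,j)$ becomes $(p*k)_{i+j}$ or $(p*p*k)_{i+j}$. Thus the norm of row $i$ has a bound that is independent of $N$ and tends to zero as $i\to\infty$.

By Hadamard's inequality the determinants tend to zero. They are integers, so they eventually vanish. Lemma 1(a),(b) and partial fractions give (1), with algebraic coefficients. The remaining claims follow by applying automorphisms of $\overline{\mathbb Q}$ to (1), since this representation is unique. ∎

In any finite sum $\sum P_\beta(t)\beta^t$ with distinct $\beta\ne0$, a polynomial in the shift operator isolates $\beta^t$ times the leading coefficient of $P_\beta$. So a bounded sum has no term with $|\beta|>1$, and a sum tending to zero has no term with $|\beta|\ge1$. We call this the *isolation property*.

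For probability measures $\mathbf Q\ll\mathbf P$ with $\mathrm{KL}=\mathrm{KL}(\mathbf Q\|\mathbf P)$, and any event $E$, we use the standard inequalities
$$\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}},\qquad \mathbf Q(E)\log\frac1{\mathbf P(E)}\le \mathrm{KL}+\log2,\qquad 4\,\mathrm{TV}^2\le\mathbb E_{\mathbf P}\Big[\Big(\frac{d\mathbf Q}{d\mathbf P}\Big)^2\Big]-1. \tag{2}$$

**Lemma 3.** Let $\xi$ be a complex sequence whose real coordinates are i.i.d. $\mathcal N(0,\sigma_0^2)$.

(a) For fixed $H\in\ell^2$, $\mathrm{TV}(\xi+H,\xi)\le\|H\|_2/(2\sigma_0)$.

(b) Let $H$ be independent of $\xi$ and uniform on $N$ sequences with disjoint supports and norms at most $h$. Then $\mathrm{TV}(\xi+H,\xi)\le N^{-1/2}e^{h^2/(2\sigma_0^2)}$.

*Proof.* Part (a) is Pinsker's inequality. In (b), the likelihood ratio has second moment $\mathbb E\exp(\operatorname{Re}\langle H,H'\rangle/\sigma_0^2)\le1+e^{h^2/\sigma_0^2}/N$, where $H'$ is an independent copy of $H$. Now apply (2). ∎

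## III. System and Attack Model

*1) Plant.* We consider the following subclass of the input-affine plants in [1, Sec. V-C]:
$$x_{t+1}=Ax_t+g(x_t)+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad g=\sum_{\omega\in\mathcal W}g_\omega\chi_\omega. \tag{3}$$
Here $x_t\in\mathbb R^n$, the set $\mathcal W=\{\pm\omega_1,\dots,\pm\omega_d\}\subset\mathbb R^n$ consists of $2d\ge2$ distinct vectors, and $g_{-\omega}=\bar g_\omega\neq0$. The frequencies need not be commensurate. Let $\Omega$ be the $d\times n$ matrix with rows $\omega_j^T$. The noises are mutually independent i.i.d. centered Gaussian sequences with covariances $R_w,R_v\succ0$.

**Assumption 1** (strong observability). There are $r\ge1$ and matrices $M_0,\dots,M_{r-1}$ such that $\sum_iM_iCz_i=z_0$ whenever each $z_{i+1}-Az_i$ lies in the linear span of the values of $g$.

This holds if $C$ has full column rank. It also holds for Euler-discretized mechanical systems in which all positions are measured and $g$ is a force.

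*2) Control unit.* The input $u_t$ is any measurable function of the received data $y_0^c,\dots,y_t^c$ and of a variable $\rho$. This variable contains the earlier history and any private randomness, such as a watermark. The pair $(x_0,\rho)$ is independent of $(w,v)$. Without attack, $y^c=y$.

**Assumption 2.** The attack-free state is bounded in probability: $\sup_t\mathbb P(\|x_t\|>R)\to0$ as $R\to\infty$.

*3) Attack model.* Under attack the state is $x_t^a$, and the controller receives $y^c_t=Cx_t^a+v_t+a_t$. The attack is *blind* if $a=(a_t)$ is independent of $(x_0,\rho,w,v)$. It may be deterministic or randomized. We place the origin of time so that $a_t=0$ for $t<r$.

*4) Intrusion detector.* A detector at time $t$ is any test based on $(\rho,y_0^c,\dots,y_t^c)$. In particular, it knows the inputs. Its true detection and false alarm probabilities are $p_t^{TD}$ and $p_t^{FA}$.

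## IV. Formalizing Stealthiness and Attack Objectives

Let $\epsilon(a)$ be the supremum of $p_t^{TD}-p_t^{FA}$ over all times and detectors. It equals the total variation distance between the laws of $(\rho,y^c)$ with and without attack. Following [1], the attack is *$\epsilon$-stealthy* if $\epsilon(a)\le\epsilon$. The value $\epsilon(a)=1$ means that it can be detected with arbitrarily small error.

**Definition 2.** An attack is *$(\epsilon,\alpha)$-successful* if it is $\epsilon$-stealthy and $\mathbb P(\|x_t^a-x_t\|\ge\alpha)\ge1/2$ for some $t$. The system is *perfectly attackable at level $\epsilon$* by a class of attacks if the class contains an $(\epsilon,\alpha)$-successful attack for every $\alpha$.

This is the definition in [1], with the probability of impact made explicit.

An *offset* is a sequence $s_t\in\mathbb R^n$ with $s_0=0$. As in [1], it defines a fake state $x_t^f=x_t^a-s_t$. Let $k_t\in\mathbb Z^d$ be a nearest integer vector to $\Omega s_t$, and set
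$$e_t=As_t-s_{t+1},\qquad\theta_t=\Omega s_t-k_t,\qquad b_t=a_t+Cs_t.$$
Write $\delta_t^2=\|e_t\|^2+\|\theta_t\|^2+\|b_t\|^2$, and define the costs
$$I(s)=\|e\|_2^2+\|\theta\|_2^2,\qquad J(a,s)=\sum_t\delta_t^2,\qquad J(a)=\inf_sJ(a,s).$$
Thus $I(s)<\infty$ means that $s$ nearly follows the linear dynamics and nearly preserves every phase of $g$.

## V. Vulnerability Analysis for Deterministic Blind Attacks

### A. Characterizing Stealthiness

**Theorem 1.** Under Assumption 1, there are $c_1,c_2>0$, depending only on the plant, such that every controller and every deterministic blind attack satisfy
$$1-e^{-c_1J(a)}\le\epsilon(a)\le\sqrt{1-e^{-c_2J(a)}}.$$
In particular, $\epsilon(a)<1$ if and only if $J(a)<\infty$.

*Proof. Upper bound.* For any offset,
$$x^f_{t+1}=Ax_t^f+g(x_t^f)+Bu_t+w_t+D_t(x_t^f),\qquad y_t^c=Cx_t^f+v_t+b_t, \tag{4}$$
where
$$D_t(x)=e_t+g(x+s_t)-g(x)=\sum_{\omega\in\mathcal W\cup\{0\}}D_{t,\omega}\chi_\omega(x).$$
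The coefficients are $D_{t,0}=e_t$ and $D_{t,\omega}=g_\omega(\chi_\omega(s_t)-1)$. Since $4|\theta|\le|e^{2\pi i\theta}-1|\le2\pi|\theta|$ for $|\theta|\le1/2$,
$$c\|\theta_t\|^2\le\sum_{\omega\in\mathcal W}\|D_{t,\omega}\|^2\le K\|\theta_t\|^2. \tag{5}$$
Hence $\sup_x\|D_t(x)\|\le K\delta_t$. By the chain rule, the divergence of $(\rho,x^f,y^c)$ from the attack-free $(\rho,x,y)$ is
$$\tfrac12\sum_t\mathbb E\big[D_t(x_t^f)^TR_w^{-1}D_t(x_t^f)+b_t^TR_v^{-1}b_t\big]\le c_2J(a,s). \tag{6}$$
The upper bound follows from (2).

*Lower bound, Step 1: a noisy copy of the fake state.* Take the offset $s_t=-\sum_iM_ia_{t+i}$. The detector can compute
$$X_t=\sum_{i<r}M_i\Big(y^c_{t+i}-C\sum_{l<i}A^{i-1-l}Bu_{t+l}\Big),\qquad Z_t=X_{t+1}-AX_t-Bu_t.$$
Apply Assumption 1 to $z_0=x_t^a$ and $z_{i+1}=Az_i+g(x^a_{t+i})$. Together with (4), this gives
$$X_t=x_t^f+\nu_t,\qquad Z_t=(g+D_t)(x_t^f)+\mu_t,$$
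where
$$\nu_t=\sum_{i<r}M_i\Big(v_{t+i}+C\sum_{l<i}A^{i-1-l}w_{t+l}\Big),\qquad \mu_t=w_t+\nu_{t+1}-A\nu_t.$$
Let $\mathcal F_t$ be generated by $x_0,\rho$ and the noises before time $t$, and let $\mathcal F_{-1}$ be trivial. Then $x_t^f$ is $\mathcal F_t$-measurable. The vector $(v_t,\nu_t,\mu_t)$ is centered Gaussian with a fixed law, independent of $\mathcal F_t$, and $\mathcal F_{t+r+1}$-measurable. Without attack, the same formulas hold with $x^f=x$, $D_t=0$ and $b_t=0$.

*Step 2: removing the bias due to noise.* Gaussian characteristic functions do not vanish, so we can define
$$U_{\omega,t}=\frac{\chi_\omega(X_t)}{\mathbb E\chi_\omega(\nu_t)},\qquad\bar\mu_\omega=\frac{\mathbb E[\chi_\omega(\nu_t)\mu_t]}{\mathbb E\chi_\omega(\nu_t)},$$
$$V_{\omega,t}=U_{\omega,t}(Z_t-\bar\mu_\omega),\qquad W_{\omega,t}=V_{\omega,t}-\sum_{\omega'\in\mathcal W}g_{\omega'}U_{\omega+\omega',t}.$$
Since $\mathbb E[U_{\omega,t}|\mathcal F_t]=\chi_\omega(x_t^f)$, we get
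$$\mathbb E[V_{\omega,t}|\mathcal F_t]=\chi_\omega(x_t^f)\,(g+D_t)(x_t^f),\qquad\mathbb E[W_{\omega,t}|\mathcal F_t]=\chi_\omega(x_t^f)D_t(x_t^f). \tag{7}$$
Using the deterministic coefficients of the attack being tested, form the statistic
$$T_t=\operatorname{Re}\sum_{\omega\in\mathcal W\cup\{0\}}D_{t,\omega}^TW_{\omega,t}+b_t^T(y_t^c-CX_t).$$
Its conditional mean given $\mathcal F_t$ is zero without attack, and $\|D_t(x_t^f)\|^2+\|b_t\|^2$ under attack.

Distinct characters have a positive definite Gram matrix under $\mathcal N(0,R_w)$. Translating $D_t$ only multiplies its coefficients by numbers of modulus one. Therefore
$$\mathbb E\|D_t(z+w_{t-1})\|^2\ge c\sum_\omega\|D_{t,\omega}\|^2\quad\text{for every }z\in\mathbb R^n.$$
Condition on $\mathcal F_{t-1}$ and $v_{t-1}$, and use (5). Under attack this gives
$$\mathbb E[T_t|\mathcal F_{t-1}]\ge c\delta_t^2. \tag{8}$$
The bound also holds at $t=0$, where $\theta_0=0$ and $D_0$ is constant.

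*Step 3: concentration.* Put $N_t=1+\|v_t\|+\|\nu_t\|+\|\mu_t\|$. Without attack, $|T_t|\le K\delta_tN_t$. Under attack, $\|W_{0,t}-e_t\|\le KN_t$ and $\|W_{\omega,t}\|\le K(N_t+\|e_t\|)$. Since $\theta_t$ is bounded, (5) yields
$$\big|T_t-\|e_t\|^2-\|b_t\|^2\big|\le K\delta_tN_t.$$
So, under either hypothesis, $T_t$ is conditionally sub-Gaussian:
$$\mathbb E\big[e^{\lambda(T_t-\mathbb E[T_t|\mathcal F_{t-1}])}\,\big|\,\mathcal F_{t-1}\big]\le e^{K\lambda^2\delta_t^2}\qquad(\lambda\in\mathbb R).$$

Let $S=\sum_{t<N}T_t$ and $J_N=\sum_{t<N}\delta_t^2$. As $T_t$ is $\mathcal F_{t+r+1}$-measurable, the last bound can be iterated within each residue class modulo $r+2$. We combine the classes by Hölder's inequality. With $\mathbf P$ and $\mathbf Q$ the laws of the observations without and with attack, we obtain, for $\lambda>0$,
$$\mathbb E_{\mathbf P}e^{\lambda S}\le e^{K\lambda^2J_N},\qquad\mathbb E_{\mathbf Q}e^{-\lambda S}\le e^{(-c\lambda+K\lambda^2)J_N}.$$
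For $\lambda=c/(4K)$, the Cauchy–Schwarz inequality gives
$$1-\epsilon(a)\le\int\sqrt{d\mathbf P\,d\mathbf Q}\le\big(\mathbb E_{\mathbf P}e^{\lambda S}\,\mathbb E_{\mathbf Q}e^{-\lambda S}\big)^{1/2}\le e^{-c_1J_N}.$$
Finally, $J_N\to J(a,s)\ge J(a)$. ∎

An offset of finite cost also measures the impact of the attack.

**Lemma 4.** Under Assumption 2, for every $I_0$ there is $R$ such that $J(a,s)\le I_0$ implies $\mathbb P(\|x_t^a-x_t-s_t\|>R)\le1/4$ for all $t$.

*Proof.* We have $x_t^a-x_t-s_t=x_t^f-x_t$. By (6) and the second inequality in (2), $x^f_t$ is bounded in probability, uniformly over $t$ and over all such pairs $(a,s)$. ∎

### B. Characterizing Vulnerable Plants

Consider the following conditions on the pair $(A,\Omega)$.

**(L)** *Linear mode.* There are $q\ne0$ and $|\lambda|\ge1$ with $Aq=\lambda q$ and $\Omega q=0$.

**(P)** *Pisot family.* There are an algebraic integer $\beta$ with $|\beta|>1$ and a nonzero $\psi\in\mathbb Q(\beta)^d$ with the following property. For every embedding $\sigma:\mathbb Q(\beta)\to\mathbb C$ with $|\sigma\beta|\ge1$, some $q_\sigma\in\mathbb C^n$ satisfies
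$$Aq_\sigma=(\sigma\beta)q_\sigma,\qquad\Omega q_\sigma=\sigma\psi.$$

**(C)** *Aliased chain.* There are $q\in\mathbb R^n$ and $\ell\ge1$ with $(A^\ell-I)q\ne0$, $(A^\ell-I)^2q=0$, and $\Omega A^tq\in\mathbb Z^d$ for $0\le t<2\ell$.

**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent.

1. The system is perfectly attackable by deterministic blind attacks at some level $\epsilon<1$.
2. There is an unbounded offset with $I(s)<\infty$.
3. At least one of (L), (P), (C) holds.

Moreover, the system is perfectly attackable by deterministic blind attacks at *every* level $\epsilon>0$ if and only if (L) holds.

Before the proof, we record two estimates. Let $p(z)=\det(I-zA)$. By the Cayley–Hamilton theorem, $(p*s)_t$ is a fixed linear function of $e_{t-1},\dots,e_{t-n}$. Hence
$$\|p*k\|_2^2\le KI(s). \tag{9}$$
If (L) fails, then $(A,\Omega)$ is detectable, so $A-\Gamma\Omega$ is Schur stable for some real $\Gamma$. From
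$$s_{t+1}=(A-\Gamma\Omega)s_t+\Gamma k_t+\Gamma\theta_t-e_t \tag{10}$$
we then get
$$\|s_t\|\le K\Big(\max_{i<t}\|k_i\|+\sqrt{I(s)}\Big). \tag{11}$$

Definition 2 allows a different attack for each $\alpha$. The next lemma, proved in the Appendix, reduces this to a single offset.

**Lemma 5.** Suppose that (L) fails and that every offset with $I(s)<\infty$ is bounded. Then, for each $I_0$, the offsets with $I(s)\le I_0$ are uniformly bounded.

*Proof of Theorem 2.* *2 ⇒ 1.* Delay $s$ by $r$ steps and set $a=-Cs$. Then $J(a,s)=I(s)$, and Theorem 1 and Lemma 4 apply.

*3 ⇒ 2.* Resetting $s_0$ to zero changes the cost by a finite amount, so we may ignore this constraint.

Under (L), take the real or imaginary part of $\lambda^tq$ if $|\lambda|>1$, and of $\log(1+t)\lambda^tq$ if $|\lambda|=1$. Both parts have $\Omega s_t=0$ and $e\in\ell^2$, and at least one is unbounded.

Under (C), take $s_t=A^tq$. Then $s_{t+j\ell}=s_t+j(s_{t+\ell}-s_t)$. So $s$ is unbounded and $e=\theta=0$.

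Under (P), multiply $\psi$ and the $q_\sigma$ by a positive integer so that $\psi$ has algebraic integer entries. The trace $\sum_\sigma(\sigma\psi)(\sigma\beta)^t$ then lies in $\mathbb Z^d$. It is unbounded by the isolation property. Set
$$s_t=\operatorname{Re}\sum_{|\sigma\beta|\ge1}(\sigma\beta)^tq_\sigma.$$
Then $e=0$, and $\Omega s_t$ differs from the trace by an exponentially decaying sequence. So $s$ is unbounded and has finite cost.

*1 ⇒ 2.* By the previous step, we may assume that (L) fails. By Theorem 1, each $\epsilon$-stealthy attack has an offset with
$$I(s)\le J(a,s)\le I_0:=1-c_1^{-1}\log(1-\epsilon).$$
If the attack is $(\epsilon,\alpha)$-successful, Lemma 4 gives $\|s_t\|\ge\alpha-R$ for some $t$. Since $\alpha$ is arbitrary, Lemma 5 gives statement 2.

*2 ⇒ 3.* Assume that (L) fails. By (9) and Lemma 2, $k_t$ has the form (1) for large $t$. For each $\beta\in\mathcal R$ with $|\beta|\ge1$, the matrix $\beta I-(A-\Gamma\Omega)$ is invertible. Solving from the highest degree down, we find a polynomial $S_\beta$ with $\deg S_\beta\le\deg P_\beta$ and
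$$\beta S_\beta(t+1)=(A-\Gamma\Omega)S_\beta(t)+\Gamma P_\beta(t).$$
Put $\bar s_t=\sum_{|\beta|\ge1}S_\beta(t)\beta^t$. By (10), $s_t-\bar s_t$ obeys a stable recursion whose input tends to zero. Hence $s_t-\bar s_t\to0$, and so $\Omega\bar s_t-k_t\to0$. By the isolation property, $\bar s$ is real and $\Omega S_\beta=P_\beta$. Consequently,
$$\deg S_\beta=\deg P_\beta,\qquad\beta S_\beta(t+1)=AS_\beta(t).$$
Thus the leading coefficient of $S_\beta$ is an eigenvector of $A$ for $\beta$, and $\Omega$ maps it to the leading coefficient of $P_\beta$.

If some $\beta\in\mathcal R$ has $|\beta|>1$, let $\psi$ be the leading coefficient of $P_\beta$. Since $P_{\sigma\beta}=\sigma P_\beta$, condition (P) holds.

Otherwise, Lemma 1(c) gives $\ell$ with $\beta^\ell=1$ for all $\beta\in\mathcal R$. Then $\bar s_{t+1}=A\bar s_t$, and $\Omega\bar s_t=k_t$ for all $t$ from some $t_0$ on. The sequence $\bar s_{t_0+j\ell}$ is a polynomial in $j$. Its degree $m$ is at least one, since otherwise $s$ would be bounded. So $q=(A^\ell-I)^{m-1}\bar s_{t_0}$ satisfies (C).

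*The last claim.* Under (L), the offset above can be scaled to have arbitrarily small cost. Suppose instead that (L) fails. For small enough $\epsilon$, Theorem 1 and (9) give every $\epsilon$-stealthy attack an offset with $J(a,s)\le1$ and $\|p*k\|_2<1$. At the first nonzero $k_t$ we would have $(p*k)_t=k_t$, so $k=0$. Now (11) and Lemma 4 bound $\alpha$ uniformly. ∎

### C. Vulnerability of Scalar Plants

Consider
$$x_{t+1}=\beta x_t+g(x_t)+u_t+w_t,\qquad y_t=x_t+v_t,\qquad\beta>1. \tag{12}$$
Here Assumption 1 holds with $r=1$.

**Corollary 1.** Under Assumption 2, the plant (12) is perfectly attackable by deterministic blind attacks at some level $\epsilon<1$ if and only if $\beta$ is a Pisot number and $\omega_j/\omega_1\in\mathbb Q(\beta)$ for all $j$. For periodic $g$, the second condition is automatic.

*Proof.* Conditions (L) and (C) fail. In (P), every conjugate of modulus at least one must equal the only eigenvalue $\beta$, and $\psi$ must be proportional to $(\omega_1,\dots,\omega_d)^T$. ∎

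## VI. The Impact of Randomization

By Theorem 2, deterministic attacks that rely only on (P) or (C) cannot be arbitrarily stealthy. A random start time removes this restriction.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, together with one of (L), (P), (C). Then, for every $\epsilon>0$, there is a randomized blind attack that is $(\epsilon,\alpha)$-successful for all $\alpha$.

*Proof.* Take an unbounded offset with $I(s)<\infty$, and let $\delta_t^2=\|e_t\|^2+\|\theta_t\|^2$. Inject $a_t=-Cs_{t-\tau}$, with $\tau$ uniform on $\{r,\dots,r+N-1\}$.

For fixed $\tau$ and a finite horizon, the likelihood ratio of (4) against the attack-free system is
$$L^\tau=\prod_t\exp\big(h_t^TR_w^{-1}w_t-\tfrac12h_t^TR_w^{-1}h_t\big),\qquad h_t=D_{t-\tau}(x_t).$$
Integrating out the noises one at a time gives
$$\mathbb E[L^\tau L^{\tau'}]\le e^{K\gamma(\tau-\tau')},\qquad\gamma(j)=\sum_t\delta_t\delta_{t+j}.$$
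Since $\delta\in\ell^2$, the function $\gamma$ is bounded and vanishes at infinity. By (2),
$$4\epsilon(a)^2\le N^{-2}\sum_{\tau,\tau'}\big(e^{K\gamma(\tau-\tau')}-1\big)\to0\qquad(N\to\infty).$$

For the impact, note that $\|s_{t+1}\|\le\|A\|\|s_t\|+\sqrt{I(s)}$. So a sufficiently large value of $\|s_t\|$ is preceded by $N$ consecutive values above any given threshold. Apply Lemma 4 conditionally on $\tau$. ∎

Randomization can do more. A mixture of attacks can be stealthy even though each of them, taken alone, is detected with certainty.

**Theorem 4.** Consider (12) under Assumption 2, with $g$ of period one and $\beta$ a quartic Salem number. For every $\epsilon>0$, there is an $\epsilon$-stealthy randomized blind attack such that $|a_t|\to\infty$ surely and $|x_t^a-x_t|\to\infty$ in probability.

By Corollary 1, these plants are not perfectly attackable by deterministic blind attacks at any level below one.

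*Proof. Step 1: form of the attack.* The polynomial
$$Q(z)=(1-\beta z)(1-z/\beta)(1-\zeta z)(1-\bar\zeta z)$$
has integer coefficients. We will choose random integers $\tau\ge0$ and $m_j\ge\max(1,j-1)$, and set $a=-s$, where
$$s(z)=\frac{z^{\tau+1}\Pi(z)}{Q(z)},\qquad\Pi(z)=\prod_{j\ge0}(1-z^{m_j}).$$
The product is holomorphic and has no zeros in the open unit disc. So the only singularity of $s(z)$ there is a simple pole at $1/\beta$, and $s_t/\beta^t$ has a nonzero limit.

Each $s_t$ is an integer. Hence (4) is the attack-free recursion with $w$ replaced by $w+e$, and $\epsilon(a)\le\mathrm{TV}(w+e,w)$. By partial fractions, $e=\mathcal L(z^\tau F)$, where
$$F=\frac{\Pi}{1-\zeta z},\qquad\mathcal LH=\frac{-2}{1-z/\beta}\operatorname{Re}\Big(\frac{\zeta H}{\zeta-\bar\zeta}\Big),$$
and the real part is taken coefficientwise. The operator $\mathcal L$ is real-linear, causal and bounded on $\ell^2$.

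Take $\xi$ as in Lemma 3, with $\sigma_0^2=R_w/\|\mathcal L\|^2$. Then $w$ has the law of $\mathcal L\xi$ plus an independent Gaussian sequence. It therefore suffices to make $\mathrm{TV}(\xi+z^\tau F,\xi)\le\epsilon$.

*Step 2: delays that cancel the oscillation.* Fix a large $\Lambda$, and let $\Lambda_j=\Lambda^{(5/2)^j}$. We will take $m_j$ from
$$\mathcal B_j=\{m\in\mathbb Z:\ 0\le m\le\Lambda_j^{1.9},\ |\zeta^m-1|\le\Lambda_j^{-1.5}\}.$$
Divide the unit circle into at most $8\Lambda_j^{1.5}$ arcs of length at most $\Lambda_j^{-1.5}$. One arc contains $\zeta^m$ for at least $\Lambda_j^{0.4}/8$ exponents in $[0,\Lambda_j^{1.9}]$. Subtracting the least of these exponents shows that $|\mathcal B_j|\ge\Lambda_j^{0.4}/8$.

Let
$$\Pi_j=\prod_{i<j}(1-z^{m_i}),\qquad L_j=\sum_{i<j}m_i,\qquad F^j=\frac{\Pi_j}{1-\zeta z}.$$
For $t\ge L_j$,
$$|F_t^j|=|\Pi_j(\bar\zeta)|\le\prod_{i<j}\Lambda_i^{-1.5}=\Lambda/\Lambda_j.$$
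Let $G^j$ and $R^j$ be the restrictions of $F^j$ to $[0,L_j)$ and $[L_j,L_{j+1})$. Then
$$\|R^j\|_2\le\Lambda\Lambda_j^{-0.05}. \tag{13}$$
Put $H^j=(1-z^{m_{j-1}})G^{j-1}$. Truncating $F^j=(1-z^{m_{j-1}})F^{j-1}$ at $L_j$ gives $G^j=H^j+R^{j-1}$. Therefore
$$H^{j+1}=H^j-z^{m_j}H^j+(1-z^{m_j})R^{j-1}. \tag{14}$$

*Step 3: randomizing the delays.* Fix positive $m_0\in\mathcal B_0$ and $m_1\in\mathcal B_1$. For $j\ge2$, the support of $H^j$ lies in the set of integers
$$\mathcal V_j=[0,L_{j-1})\cup[m_{j-1},m_{j-1}+L_{j-1}).$$
Its difference set satisfies
$$|\mathcal V_j-\mathcal V_j|\le6L_{j-1}\le12\Lambda_{j-2}^{1.9}=12\Lambda_j^{0.304}.$$
Starting from $0$, greedily select elements $m\in\mathcal B_j$ for which the sets $m+\mathcal V_j$ are pairwise disjoint. This yields at least $\Lambda_j^{0.096}/96$ elements. Remove $0$ and call the remaining set $\mathcal M_j$. For large $\Lambda$, we have $|\mathcal M_j|\ge\Lambda_j^{0.09}$ for all $j\ge2$.

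Choose $m_j$ uniformly from $\mathcal M_j$. Then $m_j\ge L_{j-1}\ge j-1$, as required. The first two terms in (14) have disjoint supports, so
$$\|H^{j+1}\|_2\le\sqrt2\,\|H^j\|_2+2\|R^{j-1}\|_2.$$
With (13), this gives $\|H^j\|_2^2\le K2^j$ for a deterministic $K$.

*Step 4: stealthiness.* Condition on $m_0,\dots,m_{j-1}$. In (14), apply Lemma 3(a) to the last term and Lemma 3(b) to the middle term. Averaging gives
$$\mathrm{TV}(\xi+H^{j+1},\xi+H^j)\le\eta_j:=\frac{\Lambda\Lambda_{j-1}^{-0.05}}{\sigma_0}+\Lambda_j^{-0.045}\exp\Big(\frac{K2^j}{2\sigma_0^2}\Big).$$
Since $\log\Lambda_j$ grows like $(5/2)^j$, we have $\sum_j\eta_j<\infty$ for every $\sigma_0>0$.

The sequences $H^j$ and $F$ agree at times $t<j-2$. Total variation is a supremum over finite horizons. So, for any independent delay $\tau$ and every $i\ge2$,
$$\mathrm{TV}(\xi+z^\tau F,\ \xi+z^\tau H^i)\le\sum_{j\ge i}\eta_j. \tag{15}$$
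Choose $i$ so that this sum is at most $\epsilon/2$. The norm of $H^i$ has a deterministic bound, and its support lies in a deterministic interval $[0,\ell)$. Let $\tau$ be uniform on $\{0,\ell,\dots,(N-1)\ell\}$. For large $N$, Lemma 3(b), applied conditionally on $H^i$, gives $\mathrm{TV}(\xi+z^\tau H^i,\xi)\le\epsilon/2$. Thus the attack is $\epsilon$-stealthy.

*Step 5: impact.* Letting $i\to\infty$ in (15) shows that the law of $w+e$ is a total variation limit of mixtures of $\ell^2$-translates of the law of $w$. It is therefore absolutely continuous with respect to the law of $w$. Hence the law of $x^f$ is absolutely continuous with respect to that of $x$, and $x^f$ is bounded in probability. Since $x^a_t-x_t=s_t+x_t^f-x_t$, the claim follows. ∎

For most slopes, however, no randomization can hide a divergent attack. We use the following lemma, proved in the Appendix.

**Lemma 6.** Let $\mathcal E$ be the set of $\beta>1$ for which some sequence of nonzero integers $k_t$ satisfies
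$$\liminf_{N\to\infty}\frac1N\sum_{t<N}(k_{t+1}-\beta k_t)^2=0.$$
Then $\mathcal E$ has Hausdorff dimension zero.

**Theorem 5.** Consider (12) with $\beta\notin\mathcal E$. There is one sequence of tests with $p_N^{FA}=O(N^{-1/2})$ such that $p_N^{TD}\to1$ for every controller and every blind attack, randomized or not, with $|a_t|\to\infty$ almost surely.

*Proof.* In the proof of Theorem 1 we now have $X_t=y_t^c$, $s=-a$ and $b=0$. Define
$$Y_t=Z_t^2-\mathbb E\mu_t^2-\sum_{\omega\in\mathcal W}g_\omega(V_{\omega,t}+W_{\omega,t}).$$
Computing this real statistic requires no knowledge of the attack. Raise an alarm at time $N$ if $\sum_{t<N}Y_t>N^{3/4}$.

Condition on $a$. By (7), with all functions evaluated at $x_t^f$,
$$\mathbb E[Y_t|\mathcal F_t]=(g+D_t)^2-g(g+D_t)-gD_t=D_t^2.$$
As in (8), $\mathbb E[Y_t|\mathcal F_{t-1}]\ge c\delta_t^2$. Also $|Y_t-e_t^2|\le K(1+|e_t|)(1+\mu_t^2)$. So the variables $Y_t-\mathbb E[Y_t|\mathcal F_{t-1}]$ have variance at most $K(1+\delta_t^2)$. They are uncorrelated at lags of three or more.

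Without attack the conditional means vanish, and Chebyshev's inequality gives $p_N^{FA}\le KN^{-1/2}$. Under attack, once $cJ_N>N^{3/4}$, the probability of a miss is at most
$$\frac{K(N+J_N)}{(cJ_N-N^{3/4})^2}.$$

Let $k_t$ be the nearest integer to $\omega_1s_t$. It is nonzero for all large $t$, and $|k_{t+1}-\beta k_t|\le K(\delta_t+\delta_{t+1})$. Since $\beta\notin\mathcal E$, we get $\liminf J_N/N>0$. So the conditional miss probability tends to zero. Dominated convergence removes the conditioning. ∎

*Remark 1.* Theorem 5 needs some persistence hypothesis on the attack. On any plant (3), the argument for Theorem 3 hides a single offset pulse of arbitrary height at a sufficiently random time.

## VII. Case Studies

### A. Unstable Plants with a Ripple

Take (12) with $g(x)=\kappa\sin2\pi x$, $u_t=-\beta y_t^c$, and $0<2\pi|\kappa|<\min(1,\beta-1)$. The plant is incrementally unstable and the closed loop is contracting. So an attacker who knows the state succeeds for every $\beta>1$ [1, Thm. 2]. A blind attacker faces different outcomes.

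- For $\beta=3/2$, which is not an algebraic integer, deterministic blind attacks have bounded impact at each level $\epsilon<1$. This holds however small $\kappa\ne0$ is.
- For $\beta=(1+\sqrt5)/2$, subtract the Fibonacci numbers $s_t=0,1,1,2,3,5,\dots$ from the measurements. Then $\theta_t=0$ and $e_t=-(-1/\beta)^t$. The state diverges exponentially, while the total KL divergence is at most $\beta/(2R_w)$. No exact translation symmetry explains this attack, since no nonzero integer sequence satisfies $s_{t+1}=\beta s_t$.
- For the root $\beta\approx1.722$ of $z^4-z^3-z^2-z+1$, deterministic blind attacks fail and randomized ones succeed.

In higher dimensions, eigenvalues alone do not decide the question. Let $C=I$ and $A=\operatorname{diag}\big(\frac{5+\sqrt5}2,\frac{5-\sqrt5}2\big)$. Neither eigenvalue is a Pisot number. For the single frequency $\omega_1=(1,1)^T$, condition (P) holds with $\psi=1$. For $\Omega=I$, all three conditions fail.

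### B. Inverted Pendulum

Consider an Euler-discretized pendulum with sampling time $T_s$, friction $b$, and an angle sensor:
$$A=\begin{bmatrix}1&T_s\\0&1-bT_s\end{bmatrix},\qquad g(x)=\begin{bmatrix}0\\\kappa\sin x^{(1)}\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
Assumption 1 holds with $r=2$. Since $\Omega=C/(2\pi)$ and $(A,C)$ is observable, (L) fails.

If $0<bT_s<2$, the powers of $A$ are bounded, so (P) and (C) fail as well. Under any controller satisfying Assumption 2, the pendulum is therefore not perfectly attackable by deterministic blind attacks at any level below one. The simulations in [1] show one linearization-based attack being detected on a cart-pole. For the pendulum, Theorem 2 covers all deterministic precomputed attacks at once.

If $b=0$, condition (C) holds with $\ell=1$ and $q=(0,2\pi/T_s)^T$. The attack conceals one full revolution per sample.

## VIII. Conclusion

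For strongly observable plants with trigonometric nonlinearities, we characterized vulnerability to deterministic blind sensor attacks. Among loops that are bounded in probability, the answer depends only on the linear part and the frequencies of the nonlinearity. In the scalar periodic case, the vulnerable slopes $\beta>1$ are exactly the Pisot numbers. For randomized divergent attacks in that case, the vulnerable slopes include all Pisot and all quartic Salem numbers, and form a set of Hausdorff dimension zero. Determining this set exactly remains open, as does the case of Salem numbers of higher degree.

## References

[1] A. Khazraei and M. Pajic, "Vulnerability analysis of nonlinear control systems to stealthy false data injection attacks," arXiv:2310.04516, 2023.

[2] Y. Mo and B. Sinopoli, "False data injection attacks in control systems," *First Workshop on Secure Control Systems*, 2010.

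[3] T. Sui et al., "The vulnerability of cyber-physical system under stealthy attacks," arXiv:2002.01557, 2020.

[4] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

[5] K. Zhang, C. Keliris, T. Parisini, and M. M. Polycarpou, "Stealthy integrity attacks for a class of nonlinear cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[6] H. Kwon, H. Kawase, H. A. Nieves-Vazquez, K. Kogiso, and J. Ueda, "Perfectly undetectable false data injection attacks on encrypted bilateral teleoperation system based on dynamic symmetry and malleability," *ICRA*, 2025.

[7] R. Alisic and S. Amin, "How sensor attacks transfer across Lie groups," arXiv:2604.03461, 2026.

[8] S. Kakutani, "On equivalence of infinite product measures," *Ann. Math.*, vol. 49, 1948; L. A. Shepp, "Distinguishing a sequence of random variables from a translate of itself," *Ann. Math. Statist.*, vol. 36, 1965.

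[9] T. Nakamura, "Corrected score function for errors-in-variables models," *Biometrika*, vol. 77, 1990.

[10] C. Pisot, "La répartition modulo 1 et les nombres algébriques," *Ann. Scuola Norm. Sup. Pisa*, vol. 7, 1938; R. Salem, *Algebraic Numbers and Fourier Analysis*, Heath, 1963; L. Kronecker, "Zwei Sätze über Gleichungen mit ganzzahligen Coefficienten," *J. Reine Angew. Math.*, vol. 53, 1857.

[11] I. Környei, "On a theorem of Pisot," *Publ. Math. Debrecen*, vol. 34, 1987; C. Mauduit, "Caractérisation des ensembles normaux substitutifs," *Invent. Math.*, vol. 95, 1989.

[12] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi, "On combinatorial testing problems," *Ann. Statist.*, vol. 38, 2010.

[13] Y. Peres, W. Schlag, and B. Solomyak, "Sixty years of Bernoulli convolutions," in *Fractal Geometry and Stochastics II*, Birkhäuser, 2000.

[14] OpenAI, "Arithmetic classification and non-Pisot singularity for Bernoulli convolutions," preprint, github.com/openai/math, 2026.

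[15] G. Cheng, X. Fang, X. Ma, and H. Zhang, "Strict correlation-dimension drop for quartic Salem Bernoulli convolutions," arXiv:2610.09902, 2026.

## Appendix

**Proof of Lemma 5.** Suppose that offsets $s^j$ with $I(s^j)\le I_0$ satisfy $\sup_t\|s_t^j\|\to\infty$. By (11), also $\sup_t\|k_t^j\|\to\infty$.

We extract limiting profiles inductively, starting with $R_1=0$. Given $R_i$, let $\tau_i^j$ be the first time at which $\|k_t^j\|>R_i$. By (11), $s^j$ is bounded up to that time, uniformly in $j$. Afterwards we have $\|s^j_{t+1}\|\le\|A\|\|s^j_t\|+\sqrt{I_0}$. So, along a further subsequence, the shifted pairs $(s^j,k^j)_{\tau_i^j+t}$ converge for every $t\in\mathbb Z$ to a pair $(\bar s^i,\bar k^i)_t$.

By Fatou's lemma for sums, the offset $0,\bar s_0^i,\bar s_1^i,\dots$ has finite cost. It is bounded by hypothesis, so $R_{i+1}:=\sup_t\|\bar k_t^i\|$ is finite. Convergent integer sequences are eventually constant, so $\tau_{i+1}^j-\tau_i^j\to\infty$. The profiles thus occupy asymptotically disjoint time windows, and (9) gives
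$$\sum_i\|p*\bar k^i\|_2^2\le KI_0. \tag{16}$$

We show that every term in (16) is at least $1/4$, which is a contradiction. Write $\bar k=\bar k^i$. The sequence $p*\bar k$ takes finitely many values and is square-summable, so it vanishes for large $|t|$. On each of the two resulting half-lines, blocks of $n$ consecutive values of $\bar k$ evolve by a fixed map within a finite set. Hence $\bar k$ is periodic near $+\infty$ and near $-\infty$. Let $\ell$ be a common period.

The integer sequence $h_t=\bar k_t-\bar k_{t-\ell}$ has finite support. It is nonzero because $\|\bar k_0\|>R_i\ge\|\bar k_{-\ell}\|$. At its first nonzero entry, $(p*h)_t=h_t$. Therefore $1\le\|p*h\|_2\le2\|p*\bar k\|_2$. ∎

**Proof of Lemma 6.** By countable stability of Hausdorff dimension, we may fix $k_0,k_1$ and restrict $\beta$ to an interval $[\beta_1,\beta_2]\subset(1,\infty)$. The constants below depend only on this interval. Put $\Delta_t=k_{t+1}-\beta k_t$ and fix a small $\eta>0$. There are infinitely many $N$ with $\sum_{t<N}\Delta_t^2\le\eta N$. Consider such an $N$.

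*The integers locate $\beta$.* Let $\gamma=(1+\beta_1)/2$. If $|\Delta_t|\le(\gamma-1)|k_t|$, then $|k_{t+1}|\ge\gamma|k_t|$. Otherwise $\log(\gamma|k_t|)\le K\Delta_t^2$, while $\log|k_{t+1}|\ge0$. In both cases,
$$\log|k_{t+1}|\ge\log|k_t|+\log\gamma-K\Delta_t^2.$$
Thus $|k_{N-1}|\ge\gamma^{N-1}e^{-K\eta N}$. For small $\eta$ and large $N$, it follows that
$$\Big|\beta-\frac{k_N}{k_{N-1}}\Big|=\frac{|\Delta_{N-1}|}{|k_{N-1}|}\le\gamma^{-N/2}.$$

*There are few such sequences.* Since $|k_t|\ge1$,
$$\Big|k_{t+2}-\frac{k_{t+1}^2}{k_t}\Big|=\Big|\Delta_{t+1}-\beta\Delta_t-\frac{\Delta_t^2}{k_t}\Big|\le|\Delta_{t+1}|+\beta_2|\Delta_t|+\Delta_t^2.$$
Let $j_t$ be $k_{t+2}$ minus the nearest integer to $k_{t+1}^2/k_t$, with a fixed rule for ties. If $j_t\ne0$, the left side above is at least $1/2$ and at least $|j_t|/2$. Hence $|j_t|\le K(\Delta_t^2+\Delta_{t+1}^2)$ for all $t$, and $\sum_{t\le N-2}|j_t|\le K\eta N$.

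The integers $j_0,\dots,j_{N-2}$ determine $k_2,\dots,k_N$. Since $\sum_{j\in\mathbb Z}\eta^{|j|}=\frac{1+\eta}{1-\eta}$, the number of possibilities is at most
$$\eta^{-K\eta N}\Big(\frac{1+\eta}{1-\eta}\Big)^N=e^{h(\eta)N},\qquad\text{where }h(\eta)\to0\text{ as }\eta\to0.$$

So there are families of at most $e^{h(\eta)N}$ intervals of length $2\gamma^{-N/2}$ such that each $\beta$ under consideration is covered for infinitely many $N$. The set of these $\beta$ has dimension at most $2h(\eta)/\log\gamma$. Letting $\eta\to0$ completes the proof. ∎
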